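# Reciprocal, Pareto improving tariff processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study piecemeal tariff reform without international transfers. The setting is a smooth, strictly convex exchange economy in which each good comes from one country and the instruments are import tariffs and subsidies. A reform is reciprocal if each country's imports and exports always change by equal amounts at current world prices. With one good per country, reciprocity is known to freeze world prices. We show that with six or more countries, one additional good removes its hold on the division of the gains. From any equilibrium at which a reciprocal Pareto improvement can begin, including any with positive tariffs, a reciprocal and Pareto improving reform reaches every Pareto optimum that all countries strictly prefer. Three countries suffice if two of them export at least four goods each. Efficient processes in the sense of Yun also reach all these optima. An example shows that processes that are both efficient and reciprocal need not.

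keywords: Pareto improvement, tariff reform, reciprocity, neutrality

JEL Classification: C61, D51, F13

## 1 Introduction

Consider $n$ countries that revise their tariffs a little at a time and make no side payments. Any of them can halt the talks, so each revision has to benefit all. Yun [21] shows how to test for such a revision and how to choose an efficient one. Trade negotiators follow a further rule, reciprocity: at prevailing world prices, the additional imports a country admits should be worth as much as the additional exports it obtains. These requirements govern a single step. We ask where the steps can lead. Can they remove all inefficiency, and does reciprocity limit how the gains are divided?

There are $l$ goods. Country $j$ owns the world supply of a non-empty set $G_j$ of $g_j$ goods, and we number the countries so that $g_1\ge\cdots\ge g_n$. Countries may tax or subsidize imports, but not exports. Every allocation $x=(x_1,\dots,x_n)$ is then an equilibrium for exactly one tariff profile, with world prices $p(x)$ (Lemma 1). We can therefore describe a tariff change by the change $d=(d_1,\dots,d_n)$ that it makes in consumption. The change is *improving* if $V_i\cdot d_i>0$ for all $i$, where $V_i$ is the gradient of country $i$'s utility.

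We compare two requirements on an improving change.

**Reciprocity.** $p(x)\cdot d_i=0$ for $i=1,\dots,n$.

**Efficiency.** No permitted change of the same length gives every country a larger gain.

Since trade is balanced, reciprocity says that no country ever gains or loses through its terms of trade. When $l=n$ it fixes world prices. Our results concern economies that satisfy the following condition on the diversity of exports.

**Condition D.** Either (a) $\sum_{j=2}^{n-1}(g_j-1)\ge3$, or (b) $n\ge6$ and $l>n$.

Part (a) holds, for instance, if $n\ge3$ and two countries export at least four goods each. For $n\ge6$, the condition excludes only the case $l=n$.

Under Condition D, a reciprocal, Pareto improving reform that can begin at all can end at *any* Pareto optimum that every country strictly prefers to the start (Theorem 6). In the language of Champsaur [5], reciprocity is neutral. In addition, every reform that avoids a certain closed set of measure zero can be imitated by a reciprocal one. The imitation stays within $\varepsilon$ of the original, has the same ends, and gives each country exactly the same welfare at each date (Theorem 3). Unless the original is already reciprocal, the least length of such an imitation is of order $1/\varepsilon$ (Theorem 9).

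A rough illustration conveys the idea. Country 1 exports apples and pears. While their prices are equal, country 2 imports one more apple and one less pear, and country 3 does the opposite. Later, when an apple is worth two pears, country 2 gives up the apple and takes two pears. Prices then return to their old levels. Each swap was balanced, yet a pear has passed from country 3 to country 2. To make this an argument, we must produce the price movements by import tariffs alone, keep them reciprocal too, and let no country lose at any moment.

Turunen-Red and Woodland [19], [20] give local conditions for Pareto improving tariff reform with and without transfers. Raimondos-Møller and Woodland [16] study steepest ascent reform for one country. Bagwell and Staiger [1], [2] formalize reciprocity. They show that it fixes the world price with two goods and cancels the terms of trade effect of an agreement with many goods. Raimondos and Woodland [17] derive local welfare gains from reciprocity conditions, and Bown et al. [4] carry the concept to quantitative trade models. We know of no earlier description of the outcomes that a succession of reciprocal improvements can reach with many goods.

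For planning and exchange processes, accessibility of optima is studied by Champsaur [5], Schecter [18] and Cornet [6]. Closest to our question is Bottazzi [3], where each instantaneous trade has zero value at a current price vector. Here that vector must also balance each country's entire trade and agree with the exporters' domestic prices, so it cannot be chosen. The illustration above is an instance of the path dependence of Divisia indices (Hulten [9], Malaney [12]). We exploit it with the commutator construction of control theory [15], where lengths of order $1/\varepsilon$ are familiar [10].

In the applications, we show that Yun's Nash product process with constant exponents is also neutral. We then give an economy in which free trade is the only optimum that an efficient and reciprocal reform can reach. Finally, we extend the imitation result to arbitrary endowments when exports can be taxed and $l\ge n+3$, subject to rank conditions.

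Our reforms move tariffs both up and down, and optima other than free trade require import subsidies (compare Mayer [14]). With import instruments alone, we leave open the cases with $l>n$ in which Condition D fails. All of them have $n\le5$.

### 1.1 Mathematical Preliminaries

The endowment $\omega_j$ is positive on $G_j$ and zero elsewhere, and $\omega=\sum_j\omega_j$. The set of allocations is $X=\{x\gg0\mid\sum_ix_i=\omega\}$, and net trades are $z_i=x_i-\omega_i$.

The utility $U_i$ is $C^\infty$ on the strictly positive orthant. Its gradient $V_i$ is strictly positive, its Hessian $H_i$ is negative definite on $V_i^\perp$, and its upper contour sets are closed in $R^l$. Write $U(x)=(U_1(x_1),\dots,U_n(x_n))$. We use the following standard consequences.

- Utilities are strictly quasi-concave, and the sets $\{x\in X\mid U(x)\ge U(x^0)\}$ are compact.
- An allocation is Pareto optimal if and only if all $V_i$ are parallel. Elsewhere, $U$ is a submersion.
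- If $x^*$ is Pareto optimal and $U(x)\ge U(x^*)$, then $x=x^*$.

For $y\in R^l$, let $y^j$ be $y$ with its coordinates outside $G_j$ set to zero. Put
$$B_j=\{b\in R^l\mid b=b^j,\ V_j\cdot b=0\},\qquad L=\{y\in R^l\mid y\cdot z_k=0,\text{ all }k\}.$$
Both depend on $x$, and $\dim B_j=g_j-1$. When $g_j\ge2$, fix a smooth non-zero $b_j(x_j)\in B_j$. For example, take two goods $k,k'\in G_j$ and give $b_j$ the coordinates $V_{jk'}$ and $-V_{jk}$ there.

The feasible, the reciprocal, and the welfare preserving reciprocal directions are
$$K=\{d\mid\textstyle\sum_id_i=0\},\qquad K(x)=\{d\in K\mid p(x)\cdot d_i=0,\text{ all }i\},$$
$$N(x)=\{d\in K(x)\mid V_i\cdot d_i=0,\text{ all }i\}.$$
We write $\pi$ for orthogonal projection. A reciprocal direction $d$ extends to the smooth reciprocal vector field $x\mapsto\pi_{K(x)}d$. A *trade $y$ between $i$ and $k$* is the direction with $d_i=y$, $d_k=-y$ and all other components zero.

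A *reform* is a piecewise smooth path $x:[0,1]\to X$. It is *reciprocal* if its velocities are. It is *Pareto improving* if its one-sided velocities are improving everywhere, except at $t=1$ when $x(1)$ is Pareto optimal. An allocation $x$ is *improvable* if $K(x)$ contains an improving direction.

Write $p'(d)$ for the derivative of $p$ in the direction $d$. For $d,e\in N(x)$, define
$$\kappa_i(d,e)=p'(d)\cdot e_i-p'(e)\cdot d_i,\qquad i=1,\dots,n.$$
The vector $\kappa(d,e)$ lies in $R^n_0=\{c\in R^n\mid\sum_ic_i=0\}$. We denote the unit vectors of $R^n$ by $\iota_i$. If $Y,Z$ are vector fields with values in $N(\cdot)$, differentiating $p\cdot Y_i=p\cdot Z_i=0$ shows that their Lie bracket satisfies
$$p\cdot[Y,Z]_i=-\kappa_i(Y,Z).\tag{1}$$

We call $x$ *regular* if:

**(R1)** the map $d\mapsto(V_i\cdot d_i)_i$ sends $K(x)$ onto $R^n$;

**(R2)** the vectors $\kappa(d,e)$, for $d,e\in N(x)$, span $R^n_0$.

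If (R1) fails, some $\lambda\ne0$ satisfies $\sum_i\lambda_iV_i\cdot d_i=0$ on $K(x)$. Testing this on trades between two countries gives
$$\lambda_iV_i-\lambda_jV_j\in\operatorname{span}(p),\quad\text{all }i,j.\tag{2}$$

## 2 Main Results

A *tariff equilibrium* consists of $x\in X$, world prices $p\gg0$ with $p\cdot\omega=1$, and ad valorem rates $\tau_{ik}>-1$ with $\tau_{ik}=0$ for $k\in G_i$. For each $i$, it requires that $p\cdot z_i=0$ and that $V_i$ be proportional to the domestic prices $(p_k(1+\tau_{ik}))_k$.

**Lemma 1** *Each $x\in X$ belongs to exactly one tariff equilibrium. Its prices and tariffs are smooth in $x$, and $p^j=w_jV_j^j$ with $w_j>0$. For $d\in K(x)$:*

*(a) $p'(d)\in L$;*

*(b) $p'(d)\cdot b=w_j\,b\cdot H_jd_j$ for $b\in B_j$;*

*(c) if $b\cdot H_jd_j=0$ for all $j$ and all $b\in B_j$, then $p'(d)=0$.*

**Proof.** Exports are untaxed, so $p=\sum_jw_jV_j^j$ for some $w\gg0$. Balanced trade reads $\sum_jw_ja_{ji}=0$, where $a_{ji}=V_j^j\cdot z_i$. We have $a_{ji}>0$ for $i\ne j$ and $\sum_ia_{ji}=0$. By the Perron–Frobenius theorem, as in the linear exchange model [8], the solutions $w$ form a line spanned by a strictly positive vector. The normalization picks one point of it, smoothly in $x$. The rates are then determined by $w_iV_{ik}=p_k(1+\tau_{ik})$.

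Differentiating $p\cdot z_i=0$ gives (a). Differentiating $p^j=w_jV_j^j$ and multiplying by $b$ gives (b). Under the hypothesis of (c), each $p'(d)^j$ is a multiple of $V_j^j$. By (a), these multiples solve the balance equations, so $p'(d)$ is a multiple of $p$. It is zero because $p'(d)\cdot\omega=0$. ■

Note that $p$ is orthogonal to every $B_j$. Also, the tariff revenue of country $i$ is $w_iV_i\cdot z_i$. If all revenues are positive, the proportional expansion of trade $d=z$ is reciprocal and improving (compare [17]). Thus *every equilibrium with positive tariffs is improvable*.

The next lemma is where Condition D enters. It makes no genericity assumption on preferences.

**Lemma 2** *Under Condition D, there are finitely many closed sets $S_i\subset X$, with union $S$, such that:*

*(a) every allocation outside $S$ is regular;*

*(b) $S$ lies in a finite union of submanifolds of codimension at least two;*

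*(c) from any point of $S_i$, one can leave $S_i$ by following finitely many reciprocal vector fields for an arbitrarily short distance.*

**Proof.** *Case 1: Condition D(a) holds.* Let $B_{-i}=\bigoplus_{j\ne i}B_j$, and let $S_i$ be the set where $V_i$ is orthogonal to $B_{-i}$.

If (2) holds, multiplying it by $b\in B_j$ gives $\lambda_iV_i\cdot b=0$. Hence $x\in S_i$ whenever $\lambda_i\ne0$, and (R1) holds outside $S$.

For (R2), fix $i<n$. The space $\bigoplus_{j\ne i,n}B_j$ has dimension at least three, so it contains some $y\ne0$ orthogonal to $V_i$ and $V_n$. Let $e$ be the trade $y$ between $i$ and $n$. Let $d_j=y^j$ for $j\ne i,n$, with $d_i=0$ and $d_n=-y$. Both $d$ and $e$ lie in $N(x)$. By Lemma 1(b), $p'(e)\cdot y^j=0$ for $j\ne i,n$, and
$$p'(d)\cdot y=\sum_{j\ne i,n}w_j\,y^j\cdot H_jy^j<0.$$
So $\kappa(d,e)$ is a non-zero multiple of $\iota_i-\iota_n$. This proves (a).

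Locally, $S_i$ is defined by the equations $V_i\cdot b=0$, where $b$ runs through smooth bases of the $B_j$, $j\ne i$. At a point of $S_i$ we have $V_i^j=c_jV_j^j$ with $c_j>0$. Given $y\in B_{-i}$, take the reciprocal direction with $d_i=y$ and $d_j=-y^j$ for $j\ne i$. Since $V_j\cdot b=0$ identically for a basis vector $b$ of $B_j$, the derivative of $V_i\cdot b$ in this direction is
$$b\cdot H_iy+c_j\,b\cdot H_jy^j.$$
Extended linearly in $b$, this is a negative definite bilinear form on $B_{-i}$. The defining equations therefore have independent differentials, even when restricted to $K(x)$. Their number is $\dim B_{-i}\ge3$. This proves (b) and (c).

*Case 2: Condition D(b) holds and D(a) fails.* Then $g_1\ge2$ and $g_4=\cdots=g_n=1$. In particular, countries $n-2$, $n-1$ and $n$ each export one good. For $i<n$, put
$$W_i=H_ib_i\ \text{ if }g_i\ge2,\qquad W_i=V_n\ \text{ if }g_i=1.$$
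Let $S_i$ be the set where $V_i$ and $W_i$ are linearly dependent modulo $L$. Equivalently, the $n\times2$ matrix $M_i$ with rows $(V_i\cdot z_k,\ W_i\cdot z_k)$ has rank at most one.

(a) Let $x\notin S$. Since $p\in L$, no $V_i$ is parallel to $p$, and $V_{n-1},V_n,p$ are independent. So (2) forces $\lambda=0$, and (R1) holds.

By the same independence, every vector in $p^\perp$ is the sum of one orthogonal to $p,V_{n-1}$ and one orthogonal to $p,V_n$. Thus, when $g_i\ge2$, each $y$ orthogonal to $p$ and $V_i$ is the $i$th component of a direction in $N(x)$ that involves only $i$, $n-1$ and $n$. Let $d^{(i)}$ be such a direction for $y=b_i$, and put $\rho_i=p'(d^{(i)})$. By Lemma 1, $\rho_i\in L$ and $\rho_i\cdot b_i<0$. So $\rho_i$ is not a multiple of $p$.

Suppose $i<n$ and $g_i=1$. Since $V_i,V_n$ are independent modulo $L$, we have $\rho_1\notin\operatorname{span}(p,V_i,V_n)$. Choose $y$ orthogonal to $p,V_i,V_n$ with $\rho_1\cdot y\ne0$, and let $e$ be the trade $y$ between $i$ and $n$. Lemma 1(c) gives $p'(e)=0$, so
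$$\kappa(d^{(1)},e)=(\rho_1\cdot y)(\iota_i-\iota_n).$$

Suppose instead that $g_i\ge2$. Take $e\in N(x)$ involving only $i,n-1,n$, with $e_i=y$. The vector $\kappa(d^{(i)},e)$ vanishes outside these three coordinates, and by Lemma 1(b) its $i$th coordinate is $(\rho_i-w_iW_i)\cdot y$. If this were zero for all $y$ orthogonal to $p$ and $V_i$, then $W_i$ would lie in $L+\operatorname{span}(V_i)$, contrary to $x\notin S_i$. The span of the vectors $\kappa$ already contains $\iota_{n-1}-\iota_n$, so it contains $\iota_i-\iota_n$. This proves (R2).

(b) If $g_i\ge2$, the vectors $V_i,W_i$ are independent, since $b_i$ is orthogonal to the first and not to the second. If $g_i=1$, they are parallel on a submanifold of codimension $l-1$. Indeed, $x_i$ can vary with $x_n$ fixed, and $x_i\mapsto V_i/|V_i|$ is a submersion.

Where $V_i,W_i$ are independent, hold $x_i,x_n$ fixed and vary the consumptions of three other countries, letting a sixth absorb the changes. This shows that the corresponding three rows of $M_i$ define a submersion into the $3\times2$ matrices. The matrices of rank one and of rank zero form submanifolds of codimension two and six.

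(c) We make successive short moves. Each establishes an open condition, which the later moves preserve if they are short enough.

First, suppose $V_k$ is parallel to $p$ for $k=i$ or $k=n$. Choose $y\ne0$ orthogonal to $p$ with $b\cdot H_ky=0$ for all $b\in B_k$. These are $g_k<l$ equations. Along the trade $y$ between $k$ and another country that exports one good, $p'=0$ and $V_k'\cdot y=y\cdot H_ky<0$. So $V_k$ ceases to be parallel to $p$.

If $g_i\ge2$, the vectors $V_i,W_i,p$ are now independent, since $b_i$ is orthogonal to $V_i$ and $p$ but not to $W_i$. If $g_i=1$ and $V_i\in\operatorname{span}(p,V_n)$, choose $y\ne0$ orthogonal to $p$ and $V_n$. Make the trade $y$ between $i$ and a country, other than $i$ and $n$, that exports one good. Then $p'=V_n'=0$ and $V_i'\cdot y<0$, so $V_i,W_i,p$ become independent.

Finally, let $M$ consist of two rows of $M_i$ other than rows $i$ and $n$. Reciprocal directions with $d_i=d_n=0$ now give $M$ any velocity we wish. If $M=0$, choose the identity matrix. If $M$ has rank one, choose a velocity for which $\det M$ has a non-zero derivative. In either case $\det M\ne0$ after a short move. ■

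At regular allocations, small loops that affect nobody's welfare can take the place of terms of trade effects.

**Theorem 3** *Let $x(\cdot)$ be a reform all of whose points are regular. There is a constant $C$ such that, for every small $\varepsilon>0$, some reciprocal reform $y(\cdot)$ with the same ends has length at most $C/\varepsilon$ and satisfies*
$$U(y(t))=U(x(t)),\qquad|y(t)-x(t)|\le\varepsilon,\qquad\text{all }t.$$

**Proof.** Write $u(t)=U(x(t))$. Near a regular point, (R1) provides smooth reciprocal fields $Z_1,\dots,Z_n$ with $DU\,Z_i=\iota_i$, and a smooth basis $Y_1,\dots,Y_r$ of $N(\cdot)$. The brackets $[Y_a,Y_b]$ lie in $\ker DU$. Within $\ker DU$, the space $N(\cdot)$ is the kernel of $d\mapsto(p\cdot d_i)_i\in R^n_0$. By (1) and (R2), the $Y_a$ and $n-1$ of their brackets therefore form a local basis $F_1,\dots,F_m$ of $\ker DU$. Finitely many such neighborhoods cover the reform, so the estimates below are uniform.

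Consider a short interval $[t_0,t_0+h]$ and a vector $c\in R^m$ with $|c|=O(h)$. Starting at $x(t_0)$, solve
$$\dot y=\sum_i\dot u_i(t)Z_i(y)+\sum_a\sigma_a(t)Y_a(y),\tag{3}$$
with piecewise constant controls $\sigma_a$ chosen as follows. Divide the interval into $m$ equal parts.

- If $F_k=Y_a$, use only $\sigma_a$ in the $k$th part, with integral $c_k$.
- If $F_k=[Y_a,Y_b]$, divide the $k$th part into quarters. Use $\sigma_a,\sigma_b,\sigma_a,\sigma_b$ in turn, with integrals $\alpha,\beta,-\alpha,-\beta$, where $\alpha=\sqrt{|c_k|}$ and $\beta=\operatorname{sign}(c_k)\sqrt{|c_k|}$.

The solution is reciprocal, has length $O(\sqrt h)$ and satisfies $U(y(t))=u(t)$.

Expand its end point to second order in the integrals of the controls. Each block of four quarters contributes $\alpha\beta[Y_a,Y_b]=c_kF_k$. Cross terms between two such blocks vanish, because each control integrates to zero over a block. All other second order terms, and the remainder, are $O(h^{3/2})$. Thus
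$$y(t_0+h)-x(t_0)=\sum_i\big(u_i(t_0+h)-u_i(t_0)\big)Z_i+\sum_kc_kF_k+O(h^{3/2}),$$
with the fields evaluated at $x(t_0)$.

Let $P:K\to R^m$ give the $F$-coordinates in the basis $\{Z_i,F_k\}$ at $x(t_0)$. The map $\Phi(c)=P(y(t_0+h)-x(t_0))$ is continuous, and $\Phi(c)=c+O(h^{3/2})$. The vector $c^*=P(x(t_0+h)-x(t_0))$ has norm at most $C_0h$ for a fixed $C_0>0$. For small $h$, the map $c\mapsto c^*+c-\Phi(c)$ sends the ball of radius $2C_0h$ into itself. By Brouwer's theorem, $\Phi(c)=c^*$ for some $c$. Since $y\mapsto(U(y),P(y-x(t_0)))$ is injective near $x(t_0)$, this $c$ gives $y(t_0+h)=x(t_0+h)$.

Join these paths over $1/h$ consecutive intervals. The result stays within $O(\sqrt h)$ of $x(\cdot)$ and has length $O(1/\sqrt h)$. Take $h$ of order $\varepsilon^2$. ■

Tariffs are smooth in the allocation, so the two tariff paths differ by $O(\varepsilon)$. In particular, if all import tariffs are positive along $x(\cdot)$, they are positive along $y(\cdot)$.

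The ends of a reform may lie in $S$, and a Pareto optimum always does. The next lemma deals with the ends, and the one after it with the middle.

**Lemma 4** *Assume Condition D.*

*(a) If $x$ is improvable, there are reciprocal, Pareto improving reforms from $x$ to points outside $S$ arbitrarily near $x$, and also from such points to $x$.*

*(b) If $x^*$ is Pareto optimal, there are reciprocal, Pareto improving reforms to $x^*$ from improvable points arbitrarily near it.*

**Proof.** (a) We use an argument of Krener [11]. The improving directions are open in $K(x)$. So on any small neighborhood $O$ of $x$ there are finitely many improving reciprocal fields that span $K(\cdot)$. Let $A$ be the set reached from $x$ by following these fields in succession inside $O$. Choose a non-empty submanifold $Q\subset A$ of greatest dimension.

Each of the fields is tangent to $Q$. Otherwise, its forward flow would sweep a piece of $Q$ into a submanifold of $A$ of higher dimension. Hence every reciprocal field is tangent to $Q$. If $Q\subset S$, some open piece of $Q$ lies in one of the closed sets $S_i$. Short moves along reciprocal fields cannot leave that piece, which contradicts Lemma 2(c). So $A$ contains a point outside $S$. Reversing the fields gives the second assertion.

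(b) Condition D implies $n\ge3$ and $g_1\ge2$. Rescale the utilities so that all $V_i$ equal one vector $q$ at $x^*$. Define a reciprocal field $Y$ by $Y_1=0$ and $Y_i=\alpha_ib_1(x_1)$ for $i\ge2$, where the $\alpha_i$ are non-zero and sum to zero.

At $x^*$, choose $y\ne0$ orthogonal to $p$ and $q$, with $b\cdot H_jy=0$ for all $b\in B_j$, $j=1,2$. These are at most $g_1+g_2<l$ equations. If $q=cp(x^*)$ for some $c$, put $r(x)=cp(x)$. Otherwise put $r(x)=q$. Let $y(x)$ be the projection of $y$ on the orthogonal complement of $p(x)$ and $r(x)$. It is smooth near $x^*$. Let $Z$ be the trade $y(x)$ between countries 1 and 2. By Lemma 1(c), $r'(Z)=0$ at $x^*$.

Follow $Y+\delta Z$ from $x^*$, with parameter $s$. Each $dU_i/ds$ vanishes at $s=0$. For $i\ge2$, the second derivative there is $\alpha_i^2\,b_1\cdot H_ib_1+O(\delta)$. For country 1, we have $dU_1/ds=\delta(V_1-r)\cdot y(x)$, so the second derivative is
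$$\delta^2\,y\cdot H_1y-\delta\,r'(Y)\cdot y.$$
Choose a small $\delta\ne0$ with $\delta\,r'(Y)\cdot y\ge0$. All the second derivatives are then negative, so $dU_i/ds<0$ for small $s>0$. Traverse this curve backward. ■

**Lemma 5** *Assume Condition D. If $x^0,x^1\notin S$ and $U(x^0)\ll U(x^1)$, some Pareto improving reform from $x^0$ to $x^1$ avoids $S$.*

**Proof.** By (R1), $x^1$ is not Pareto optimal, so $F=\{x\in X\mid U(x)=U(x^1)\}$ is a manifold. We first show that it is connected. Let $\mathbf1=(1,\dots,1)\in R^l$. For $y\perp\mathbf1$, let $f_i(y)$ be the least $s$ for which $y+s\mathbf1$ lies in the upper contour set of $U_i$ at $x_i^1$. This function is finite and convex. Write $\omega=\bar y+\bar s\mathbf1$ with $\bar y\perp\mathbf1$. Then $F$ is homeomorphic to
$$\{(y_i)\mid\textstyle\sum_iy_i=\bar y,\ \sum_if_i(y_i)=\bar s\}.$$
The corresponding set with $\sum_if_i\le\bar s$ is compact and convex. It has a point with strict inequality, since some allocation is better than $x^1$ for all countries. So $F$ is homeomorphic to the boundary of a convex body of dimension $(n-1)(l-1)\ge2$, and is connected.

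The allocations with utilities on the segment from $U(x^0)$ to $U(x^1)$ form a compact set that contains no optimum. Near this set, choose a smooth field $Y$ with $DU\,Y=U(x^1)-U(x^0)$, and let $\phi_t$ be its flow. Take a smooth path $\gamma$ in $F$ from $\phi_1(x^0)$ to $x^1$. Then $t\mapsto\phi_{t-1}(\gamma(t))$ is a Pareto improving reform from $x^0$ to $x^1$.

A fine inscribed polygon is still Pareto improving, and remains so when its interior vertices move slightly. For $a\notin S$, the points whose segment to $a$ meets $S$ lie in $\{a+s(y-a)\mid y\in S,\ s\ge1\}$. This set has measure zero by Lemma 2(b). Choose each interior vertex outside the null set belonging to its predecessor. Choose the last one also outside the null set belonging to $x^1$. ■

These pieces give the main result.

**Theorem 6** *Assume Condition D. A reciprocal, Pareto improving reform from $x^0$ to $x^1$ exists if and only if $U(x^0)\ll U(x^1)$, $x^0$ is improvable, and $x^1$ is improvable or Pareto optimal. In particular, from an equilibrium with positive tariffs, such reforms reach every Pareto optimum that all countries strictly prefer.*

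**Proof.** Necessity follows from the definitions. For sufficiency, Lemma 4 gives reciprocal, Pareto improving reforms from $x^0$ to some $y^0\notin S$ and from some $y^1\notin S$ to $x^1$. If $x^1$ is optimal, we apply part (b) first and then part (a). We may take $y^0,y^1$ so near $x^0,x^1$ that $U(y^0)\ll U(y^1)$.

Lemma 5 joins $y^0$ to $y^1$ by a Pareto improving reform, whose points are regular by Lemma 2. Theorem 3 replaces it by a reciprocal reform with the same ends and the same utilities at each date. ■

For $n\ge6$, the only remaining case is $l=n$. There we have the conclusion of Bagwell and Staiger [1], which shows that Condition D(b) cannot be relaxed to $l\ge n$.

**Proposition 7** *If $l=n$, world prices are constant along every reciprocal reform. Hence $x^1$ can be reached only from the proper affine subspace on which $p(x^1)\cdot z_i=0$ for all $i$.*

**Proof.** All $B_j$ are zero, so Lemma 1(c) applies to every reciprocal direction. ■

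In [1], reciprocity is imposed on finite agreements and measured at the prices that prevail before each agreement. Theorem 6 has a counterpart in those terms.

**Corollary 8** *Assume Condition D, let $x^0,x^1$ satisfy the conditions of Theorem 6, and let $\varepsilon>0$. There are tariff equilibria $y^0=x^0,y^1,\dots,y^m$, with $|y^m-x^1|<\varepsilon$, such that for all $k<m$ and all $i$,*
$$p(y^k)\cdot(y_i^{k+1}-y_i^k)=0,\qquad U(y^k)\ll U(y^{k+1}),\qquad|y^{k+1}-y^k|<\varepsilon.$$

**Proof.** The reform $x(\cdot)$ of Theorem 6 solves $\dot y=\pi_{K(y)}\dot x(t)$. Apply Euler's method to this equation on $[0,1-\delta]$ for small $\delta$, with a mesh that includes the corners. Every step is exactly reciprocal at its initial prices. As the mesh is refined, the positions and velocities converge uniformly to those of $x(\cdot)$. Its rates of welfare gain are bounded away from zero on this interval. ■

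### 2.1 The length of a reciprocal reform

Theorem 3 obtains reciprocity by making many small changes. No other construction improves on the order of their total size.

**Theorem 9** *Let $x(\cdot)$ be a reform that is not reciprocal. There is $c>0$ such that, for small $\varepsilon$, every reciprocal reform $y(\cdot)$ with $|y(t)-x(t)|\le\varepsilon$ for all $t$ has length at least $c/\varepsilon$.*

**Proof.** For some $i$ and $T$, the number $a=\int_0^Tp(x)\cdot\dot x_i\,dt$ is not zero. Since $p(y)\cdot\dot y_i=0$,
$$a=\int_0^Tp(x)\cdot(\dot x_i-\dot y_i)\,dt+\int_0^T\big(p(x)-p(y)\big)\cdot\dot y_i\,dt.$$
Integration by parts shows that the first term is $O(\varepsilon)$. The second is at most a constant times $\varepsilon\ell$ in absolute value, where $\ell$ is the length of $y(\cdot)$. So $|a|\le C\varepsilon(1+\ell)$. ■

Reciprocity can therefore matter when changes are costly, which is the situation that Yun's efficiency requirement addresses.

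## 3 Applications and Examples

### 3.1 Efficient Exchange Processes

Let $v_i$ be the gradient of $x\mapsto U_i(x_i)$ in $R^{nl}$. We use Lemmas 1 and 2 of Yun [21], for a subspace $J$ of permitted changes that contains an improving direction.

- An improving $d$ is efficient if and only if $d=\pi_J\sum_i\mu_iv_i$ for some non-zero $\mu\ge0$.
- Let $\lambda$ lie in the open unit simplex $\Delta^\circ$. The improving unit vector that maximizes $\prod_i(v_i\cdot d)^{\lambda_i}$ is characterized by $d=\pi_J\sum_i\lambda_iv_i/(v_i\cdot d)$.

Take $J=K$, so that reciprocity is not required. The *Nash process* with exponents $\lambda$ follows this unit vector for as long as the allocation is not optimal. It is a gradient process, as in [7], but with weights that vary along the path. By Lemma 1, tariffs implement it without transfers. The next result does not need Condition D.

**Theorem 10** *If $x^*$ is Pareto optimal and $U(x^0)\ll U(x^*)$, then for some constant $\lambda\in\Delta^\circ$ the Nash process from $x^0$ reaches $x^*$ in finite time.*

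**Proof.** Put $a_i=\pi_Kv_i$. The direction of the process is $d=\sum_i\mu_ia_i$, with $\mu_i=\lambda_i/(a_i\cdot d)$. The vector $\mu$ is the critical point of $\frac12|\sum_i\mu_ia_i|^2-\sum_i\lambda_i\ln\mu_i$, whose Hessian is positive definite. So $d$ is smooth in $(x,\lambda)$ away from the optima. For $i\ne j$ we have $a_i\cdot a_j=-V_i\cdot V_j/n<0$. Hence $a_i\cdot d\le\mu_i|a_i|^2$, that is,
$$v_i\cdot d\le\sqrt{\lambda_i}\,|a_i|.\tag{4}$$

The process stays in the compact set $\{U\ge U(x^0)\}$. Quasi-concavity gives $\dot x(t)\cdot(x(t')-x(t))\ge0$ for $t'>t$. Manselli and Pucci [13] prove that a rectifiable curve with this property has length at most its diameter times a constant depending only on the dimension. So the process stops, within a time bound independent of $\lambda$, at some point $x(\lambda)$. This point is optimal, since otherwise the process could continue.

The map $\lambda\mapsto x(\lambda)$ is continuous. Indeed, the sets $\{x\mid U_i(x_i)>U_i(x_i(\lambda))-\delta,\text{ all }i\}$ shrink to $x(\lambda)$ as $\delta\to0$. Processes with exponents near $\lambda$ enter any given one of these open sets and never leave it.

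We finish with a topological argument of the kind used in [5], [6]. Let $s_i(\lambda)$ be country $i$'s share of the total utility gain from $x^0$ to $x(\lambda)$. The total is bounded away from zero, by compactness and because $x^0$ is not optimal. By (4), $0<s_i(\lambda)\le C\sqrt{\lambda_i}$. The linear homotopy from $s:\Delta^\circ\to\Delta^\circ$ to the identity obeys a bound of the same form, so it is proper. Thus $s$ has degree one and is onto.

Choose $\lambda$ to give the shares of $x^*$. The optima $x(\lambda)$ and $x^*$ then have proportional gain vectors, so they coincide. ■

### 3.2 A Numerical Example with Three Countries

Let each of three countries own one unit of each of four goods, and let $U_i=\prod_{k=1}^{12}x_{ik}^{1/12}$. Condition D(a) holds.

Start where each country consumes $0.8$ of each of its own goods and $0.1$ of each foreign good. All world prices are equal, $1+\tau=8$ on every import, and each utility is $0.2$.

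At a Pareto optimum, country $i$ consumes the same share $s_i$ of every good and has utility $s_i$. The world prices of its goods are proportional to $s_i$, and its tariff on goods from $j$ satisfies $1+\tau=s_i/s_j$. By Theorem 6, reciprocal, Pareto improving reforms reach every optimum with all $s_i>0.2$.

One such optimum is $s=(\frac12,\frac14,\frac14)$. There, every export of country 1 has doubled in price relative to every one of its imports, and country 1 has received three quarters of the total gain. Yet at no moment of the reform has it gained through its terms of trade. By Theorem 10, an efficient process reaches this optimum as well.

Now require a Pareto improving reform to be reciprocal and also efficient within $K(x)$. Its velocity is $\sum_i\mu_i(t)\pi_{K(x)}v_i$ with $\mu(t)\ge0$. Multiplying by an improving reciprocal field shows that $\mu$ is locally bounded for $t<1$.

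Let $\Sigma$ be the affine set of allocations that are unchanged by permutations of goods within each $G_j$. The starting point lies in $\Sigma$. By symmetry, the smooth fields $\pi_{K(x)}v_i$ are tangent to $\Sigma$ along $\Sigma$. Gronwall's inequality, applied to the distance from $\Sigma$, keeps the reform in $\Sigma$.

In $\Sigma$, the vector $H_jd_j$ has equal coordinates on $G_j$, while the coordinates of each $b\in B_j$ sum to zero. By Lemma 1(c), world prices stay constant. The only optimum at which the reform can end is therefore free trade, $s=(\frac13,\frac13,\frac13)$. Each requirement is neutral by itself in this economy, but the two together are not.

### 3.3 Reciprocity when exports can be taxed

Now allow arbitrary endowments with $\omega\gg0$, any $n\ge2$, and taxes or subsidies on all trade. Domestic prices no longer constrain world prices. The tariff equilibria form the manifold
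$$E=\{(p,x)\mid p\gg0,\ p\cdot\omega=1,\ x\in X,\ p\cdot z_i=0\text{ for all }i\}.$$

**Corollary 11** *Let $l\ge n+3$. Suppose that, at each point of a piecewise smooth path in $E$, the net trades have rank $n-1$, no $V_i$ is parallel to $p$, and the $V_i$ are not all parallel modulo $p$. Then the conclusion of Theorem 3 holds for this path in $E$.*

**Proof.** The reciprocal directions are the pairs $(\rho,d)$ with $\rho\in L\cap\omega^\perp$, $d\in K$ and $p\cdot d_i=0$ for all $i$. By the rank assumption, they form a smooth bundle. The proof of Theorem 3 applies in local coordinates on $E$ once (R1) and (R2) are verified, with $\rho$ in place of $p'(d)$.

The assumptions on the $V_i$ exclude (2), so (R1) holds. For (R2), fix $i<n$. The space $L\cap\omega^\perp$ has dimension $l-n\ge3$, while $\operatorname{span}(p,V_i,V_n)\cap\omega^\perp$ has dimension at most two. So there are $\rho\in L\cap\omega^\perp$ and $y$ orthogonal to $p,V_i,V_n$ with $\rho\cdot y\ne0$. Let $e$ be the trade $y$ between $i$ and $n$. The directions $(\rho,0)$ and $(0,e)$ are reciprocal and preserve welfare, and their vector $\kappa$ is $(\rho\cdot y)(\iota_i-\iota_n)$. ■
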